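# Rate–distortion bounds for interactive segmentation with stochastic watershed cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic watershed cut describes an uncertain segmentation by a minimum spanning forest with independent random edge weights. We ask how much user input is needed to remove this uncertainty. Let the ground truth be drawn from the model on a graph with $n$ vertices. Suppose that some interface, given unlimited computation and a user who knows the ground truth, mislabels an expected volume fraction $\varepsilon\ge 1/n$ after receiving $B$ bits. We give an algorithm that reaches expected error $O(\varepsilon)$ from $O((B+1)\varepsilon^{-1}\log^6 n)$ noiseless label queries. It places an expected $O((B+1)\log^6 n)$ seeds in $O(\log n)$ sampled watershed cuts, and runs in near-linear time for a fixed number of labels. In the worst case, the factor $1/\varepsilon$ is necessary for every query policy, up to a logarithm. The proof rests on a new concentration inequality for arbitrary simple graphs and arbitrary independent weights: a Lipschitz statistic of the subtree that $m$ terminals span in a random minimum spanning tree has Gaussian tails with variance parameter $O(m\log^3 n)$, however large that subtree is.

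## 1 Introduction

In interactive segmentation of large volumes, the scarce resource is the attention of the user. Straehle et al. [1] proposed to save it by randomizing the edge weights of a seeded watershed cut and asking for labels where the resulting cuts are unstable. In their experiments, non-local instability measures came close to a robot that knows the whole ground truth, and a handful of sampled graphs sufficed.

These observations raise a basic question. *How many interactions does a stochastic watershed model require, and can a fast algorithm get by with that many?* There is an information-theoretic lower bound, since the user must convey enough bits to specify the segmentation to the desired accuracy. It is not clear that seeds are a good way to spend these bits. The true weights and a sampled set of weights may produce spanning forests that differ in a constant fraction of their edges. A few bits might then determine the segmentation although no small set of seeds can correct a sampled forest. Conditioning the model on the user's answers would avoid this problem, but it is NP-hard in the worst case.

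We show that sampled forests can be corrected with nearly as few seeds as there are bits, and that the seeds can be found from label queries. Our contributions, all for independent edge weights with arbitrary laws, are these:

- We prove that Lipschitz statistics of the subtree spanned by $m$ terminals in a random minimum spanning tree concentrate like sums of $m$ independent terms, up to logarithmic factors (Theorem 3.4).
- We give an efficient algorithm whose error is controlled by the improbability of the ground truth under the model. The guarantee holds for every ground truth, whether or not it was drawn from the model (Theorem 3.7).
- For a ground truth drawn from the model, we show that any interface that reaches error $\varepsilon\ge1/n$ with $k\ge1$ clicks is matched, up to a constant factor in the error, by $O(k\varepsilon^{-1}\log^7 n)$ label queries (Theorem 4.2). This includes the robot that knows the ground truth. No query policy avoids the factor $1/\varepsilon$ in general, apart from a logarithm (Proposition 4.3).

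Our procedure separates the places where the user is asked from the places where seeds are put. The queries are random. The seeds are placed by a non-local computation on the sampled forests and carry inferred labels. We do not analyze the particular estimators of [1].

## 2 Background and related work

Seeded watershed cuts are minimum spanning forests rooted at the seeds [2]. Lotufo and Silva [3] study minimal marker sets for fixed weights and a known target. The model with independent random weights is taken from [1], where its exact evaluation is related to two-terminal network reliability. That reliability problem can now be approximated in randomized polynomial time [4]. The probabilistic watershed [5] instead uses a Gibbs distribution on forests, which leads to the random walker. None of these works bounds the number of interactions for the model of [1].

The closest learning guarantees concern label prediction on graphs. Minimum cuts as predictors go back to Blum and Chawla [6]. Cesa-Bianchi et al. [7] predict on a spanning tree drawn from the weighted uniform distribution, and also experiment with majority votes of trees. Active variants appear in [8, 9]. These bounds depend on how many edges of the graph or tree the ground truth cuts. That number can be large for a segmentation that is easy to describe approximately, for instance one with a noisy boundary layer of small volume. Our bounds depend only on the information needed for an approximate description. They have the form of PAC-Bayesian inequalities [10], which are normally attained by sampling from a posterior. We attain them, up to logarithms, from samples of the prior.

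Random minimum spanning trees lack the negative correlation of uniform spanning trees [11]. Gupta [12] bounds their pairwise edge correlation ratios by 8 for identically distributed weights, and shows that no constant works for general laws. The concentration inequalities for product spaces [13] apply to our statistics, but their direct use gives bounds that grow with the size of the graph. Even the path between two terminals can have order $n$ sensitive edges. For percolation, Gladkov and Zimin [14] show that independent bonds cannot imitate an all-or-nothing connection of three or more terminals. Corollary 3.5 is a quantitative statement in this direction for many terminals, although it has logarithmic factors that theirs does not.

The new step is the variance bound in Section 6.2. The passage from variances under all conditionings to Gaussian tails follows the idea of coordinate-by-coordinate localization [15]. The remaining tools are the description length argument [16] and smooth boosting by relative entropy projections [17, 18]. We include the proofs of the forms we use.

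## 3 Seeds from label queries

Section 3.1 fixes the model and Section 3.2 states the concentration inequality. Sections 3.3 and 3.4 use it to correct first one sampled cut and then a vote of several. Proofs are in the Appendix.

### 3.1 Watershed cuts and seeds

Let $G=(V,E)$ be a connected simple graph with $n$ vertices. A nonempty set $S\subsetneq V$ of initial seeds carries labels from a set of size $L\le n$. A *labeling* assigns a label to every vertex and agrees with these seeds.

A probability distribution $\rho$ on $V$ gives the relative volumes of the supervoxels. The error of a labeling $z$ with respect to the ground truth labeling $y$ is
$$d(z,y)=\rho\{v: z_v\ne y_v\}.$$
A *query* at $v$ returns $y_v$.

**Definition 3.1 (Stochastic watershed cut)** *Let the edge weights $w=(w_e)$ be independent with joint law $\mu$, and break ties by a fixed order of the edges. Let $T(w)$ be the minimum spanning tree (MST) of the multigraph $G/S$, in which $S$ is contracted to a root $o$. Viewed in $G$, it is a forest with one seed in each tree. The labeling $Y(w)$ gives every vertex the label of that seed.*

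Our algorithms access $\mu$ only by sampling. For $F\subseteq E$, let $\mathrm{cut}_F(z)$ count the edges of $F$ whose two ends in $G$ have different labels under $z$. Put $\kappa=\ln(2n^2)$.

**Lemma 3.2 (Cut edges are seeds)** *Let $T=T(w)$. Every labeling $z$ is the watershed cut for the weights $w$ after adding at most $2\,\mathrm{cut}_T(z)$ seeds. Moreover, $\sum_z e^{-\kappa\,\mathrm{cut}_T(z)}\le2$.*

We measure how well the model explains $y$ by means of an arbitrary law $\nu$ of the weights, which need not be a product. Write
$$\varepsilon(\nu)=\mathbb E_{w\sim\nu}\,d(Y(w),y),\qquad D(\nu)=\mathrm{KL}(\nu\,\|\,\mu).$$
For example, conditioning $\mu$ on the event $d(Y,y)\le\varepsilon$ gives $\varepsilon(\nu)\le\varepsilon$ and $D(\nu)=-\ln\Pr[d(Y,y)\le\varepsilon]$. The algorithms never see $\nu$.

### 3.2 Terminal statistics of a random spanning tree

In this subsection, $H$ is any connected multigraph with a nonempty set $U$ of distinguished vertices, called *terminals*.

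**Definition 3.3 (Terminal statistic)** *A real function $\phi$ on the forests of $H$ is a terminal statistic if, for every forest $F$ and every edge $h\in F$,*

*(a) $0\le\phi(F)-\phi(F-h)\le1$;*

*(b) $\phi(F)=\phi(F-h)$ whenever one of the two components of $F-h$ joined by $h$ contains no terminal.*

This is the Lipschitz condition referred to in the abstract. Such a statistic sees only how the terminals are connected to one another.

**Theorem 3.4 (Concentration)** *Let $H$ have $n\ge2$ vertices, $N$ edges and $m$ terminals. Let its edge weights be independent with joint law $\mu$, and let $T$ be its MST. Put $J=\lceil\log_2n\rceil$ and $\Lambda=56J^2(1+\ln N)$. Every terminal statistic satisfies*
$$\operatorname{Var}\phi(T)\le56J^2m \tag{1}$$
*and, for all real $\lambda$,*
$$\ln\mathbb E\,e^{\lambda(\phi(T)-\mathbb E\phi(T))}\le\Lambda m\lambda^2. \tag{2}$$
*Consequently, every law $\nu$ of the weights satisfies*
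$$|\mathbb E_\mu\phi(T)-\mathbb E_\nu\phi(T)|\le2\sqrt{\Lambda m\,\mathrm{KL}(\nu\,\|\,\mu)}. \tag{3}$$

Inequality (3) is what we need for segmentation. If a few bits of information make the tree compatible with $m$ given labels, then an unconditioned tree is already nearly compatible with them. The theorem also applies outside segmentation.

**Corollary 3.5 (Percolation)** *Open the edges of a simple graph with $n\ge2$ vertices independently, with arbitrary probabilities. Let $Z$ count the open clusters that meet a given set of $m\ge1$ vertices. Then, for an absolute constant $c>0$ and all $s\ge0$,*
$$\Pr[\,|Z-\mathbb EZ|\ge s\,]\le2\exp\big(-cs^2/(m\log^3n)\big).$$

A matching on the $m$ vertices shows that linear dependence on $m$ is necessary.

### 3.3 Correcting one sampled cut

Given queries $v_1,\dots,v_m$, possibly with repetitions, let $\mathrm{mis}(z)$ count the indices $i$ with $z_{v_i}\ne y_{v_i}$.

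---
**Algorithm 3.3.1** Seed placement, with parameter $0<\theta\le1$

1. Draw $v_1,\dots,v_m$ independently from $\rho$ and query their labels.
2. Draw $w\sim\mu$ and compute $T=T(w)$.
3. Return a labeling $\hat z$ that minimizes $\theta\,\mathrm{mis}(z)+\kappa\,\mathrm{cut}_T(z)$.

---

Step 3 is a Potts model on a forest, which dynamic programming solves exactly in time $O(nL+m)$. By Lemma 3.2, the result is a seeded watershed cut. Put
$$\Gamma=56\,\kappa^2\lceil\log_2n\rceil^2(1+2\ln n)=O(\log^5n).$$

**Theorem 3.6 (One sample)** *For every ground truth $y$ and every law $\nu$, Algorithm 3.3.1 satisfies*
$$\mathbb E\,d(\hat z,y)\le(1+\theta)\,\varepsilon(\nu)+\frac6\theta\sqrt{\frac{\Gamma\,(1+D(\nu))}{m}}.$$
*In every run, $\kappa\,\mathrm{cut}_T(\hat z)\le m$.*

### 3.4 Correcting a vote of sampled cuts

The square root can be removed by taking a winner-take-all vote over several samples. Each sample receives its own seeds, which concentrate on the answers that earlier samples got wrong.

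---
**Algorithm 3.4.1** Seed placement with voting, for $m\ge2$

1. Draw $v_1,\dots,v_m$ independently from $\rho$ and query their labels. Put $t=\lceil40\ln m\rceil$.
2. For every power of two $q$ with $1\le q\le m$:
   - For $s=1,\dots,t$, let $c_i$ count the labelings among $z_1,\dots,z_{s-1}$ that are wrong at $v_i$. Put $\pi_i=\min(1/q,\eta2^{c_i})$, choosing $\eta>0$ so that $\sum_i\pi_i=1$. Obtain $z_s$ from Algorithm 3.3.1 with $\theta=1$, a fresh tree $T_s$, and $\lceil q/t\rceil$ vertices drawn from $v_1,\dots,v_m$ according to $\pi$. Their labels are already known.
   - Let $\hat z_q$ be the vertexwise plurality vote of $z_1,\dots,z_t$, with a fixed rule for ties. Put $\ell_q=\kappa\sum_s\mathrm{cut}_{T_s}(z_s)+t\ln2+\ln m$.
3. Return a vote $\hat z=\hat z_q$ that minimizes $\mathrm{mis}(\hat z_q)+\ell_q$.

---

The algorithm computes $O(\log^2m)$ spanning trees. Counting one step per sampled weight, it takes time $(|E|+nL+m)\,\mathrm{polylog}(nm)$.

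**Theorem 3.7 (Voting)** *For every ground truth $y$ and every law $\nu$, put*
$$\Delta=m\,\varepsilon(\nu)+108\,\Gamma t\,(1+D(\nu)).$$
*Algorithm 3.4.1 returns a vote of $t$ seeded watershed cuts with an expected total of at most $60\Delta$ added seeds, and*
$$\mathbb E\,d(\hat z,y)\le\frac{120\Delta}{m}=O\!\left(\varepsilon(\nu)+\frac{(1+D(\nu))\log^5n\,\log m}{m}\right).$$

## 4 Comparison with the oracle

### 4.1 Arbitrary interfaces

From now on the ground truth is $y=Y(w^*)$ for unobserved weights $w^*\sim\mu$. Expectations include this draw.

**Definition 4.1 (Rate–distortion function [19])** *$R(\varepsilon)$ is the minimum of the mutual information $I(y;\tilde y)$, in nats, over all random labelings $\tilde y$ jointly distributed with $y$ such that $\mathbb E\,d(\tilde y,y)\le\varepsilon$.*

Consider any interface in which the machine knows $G$, $S$, $\rho$ and $\mu$, and learns about $y$ only through the user. If the user sends at most $B$ bits and the expected error is at most $\varepsilon$, then $R(\varepsilon)\le B\ln2$.

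In particular, $k$ actions with $n^{O(1)}$ alternatives each can reach error $\varepsilon$ only if $R(\varepsilon)=O(k\log n)$. We call such actions *clicks*. They include seeds placed by a robot that knows the ground truth. They also include the answers to any adaptive query policy, whatever uncertainty measure and inference procedure it uses.

**Theorem 4.2 (Matching every interface)** *Let $1/n\le\varepsilon\le1$, and let $R(\varepsilon)\le r\le n\ln n$. With*
$$m=1+\left\lceil(1+r)\,\varepsilon^{-1}(\log_2n)^6\right\rceil$$
*queries, Algorithm 3.4.1 has expected error $O(\varepsilon)$. Its output is a vote of $O(\log n)$ watershed cuts with an expected total of $O((1+r)\log^6n)$ added seeds. All implied constants are absolute.*

We always have $R(\varepsilon)\le n\ln n$, so the upper bound on $r$ is no restriction. A user who knows $y$ can run the algorithm privately and enter only the resulting seeds. Thus seeds on sampled watershed cuts are an optimal interface, up to a polylogarithmic factor in the effort and a constant factor in the error. A user who only answers queries pays a further factor $1/\varepsilon$.

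### 4.2 Limits

Three examples explain the form of the result. Each has two initial seeds, labeled 0 and 1. Each uses weights uniform on intervals $[a,2a]$, which is the multiplicative noise of [1] with $\beta=1$.

First, no guidance scheme removes the factor $1/\varepsilon$ in general.

**Proposition 4.3** *For every $0<p\le1/2$ and every positive integer $k$, there is a model with $R(0)\le kp\ln(e/p)$ in which every adaptive policy with at most $k/2$ queries has expected error at least $p/2$.*

Second, it matters that the seeds are moved away from the random queries.

**Proposition 4.4** *For every positive integer $k$, there is a model with $R(0)=\ln2$ in which using $m$ queries drawn from $\rho$ directly as seeds leaves expected error at least $(1-m/k)/2$, for any number of sampled cuts.*

Third, the bounds cannot simply be obtained by an efficient general procedure for conditioning on the answers, unless NP-hard problems are tractable.

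**Proposition 4.5** *It is NP-hard to decide whether given labels on a subset of the vertices have positive probability under a stochastic watershed cut.*

## 5 Conclusion

For a ground truth drawn from a stochastic watershed model, the rate–distortion function governs the required number of seeds, up to polylogarithmic factors and a constant factor in the error. Finding these seeds by label queries costs a further factor $1/\varepsilon$, which is nearly unavoidable in the worst case. Both conclusions come from one property of random minimum spanning trees: the way in which they connect $m$ terminals fluctuates on the scale $\sqrt m$, up to logarithms.

The analysis assumes independent weights and correct answers, and we have not optimized its constants or logarithms. We do not know whether the logarithms in Theorem 3.4 are needed, or whether a single sampled tree attains the rate of Theorem 3.7. It also remains open whether an efficient adaptive policy can match the best query policy on each individual model without the factor $1/\varepsilon$.

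## 6 Appendix

### 6.1 General

Changing one weight changes the MST by at most one edge exchange. In particular, lowering the weight of an edge $e$ either leaves $T$ unchanged or gives $T+e-f$, where $f$ lies on the cycle that $e$ closes. By property (a), both $\phi(T)$ and $\phi(T+e-f)$ lie between $\phi(T-f)$ and $\phi(T-f)+1$. Hence
$$|\phi(T+e-f)-\phi(T)|\le1. \tag{4}$$

**Proof of Lemma 3.2** Put seeds, labeled according to $z$, at both ends of every edge of $T$ that $z$ cuts. An edge outside $T$ has its ends joined by lighter edges, and this remains true after further contraction. The new forest is therefore contained in $T$. It omits the cut edges, which have become loops. So $z$ is constant on each new tree and agrees with its seed.

A labeling with $\mathrm{cut}_T(z)=k$ is determined by its $k$ cut edges and the labels of their ends farther from the root. There are at most $(nL)^k\le n^{2k}$ such labelings, and $\sum_{k\ge0}2^{-k}=2$. ∎

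### 6.2 The variance bound

**Intuition** We reveal the tree by Prim's algorithm. Each step may move a subtree to the edge being tested, and the number of steps that matter can be far larger than $m$. However, the terminals can be separated from one another at most $m-1$ times as the explored set grows. We charge each move to the most recent separation above the moved terminals. A binary decomposition of time expresses these charges through monotone variables with values in $[0,1]$, of total mass $O(m)$ at each scale. The total variance contributed by such a variable is at most its mean, no matter how many steps affect it.

**The exploration.** It suffices to treat weights with finite, pairwise disjoint supports. Indeed, round all weights down to multiples of $2^{-j}$ and clip them to $[-j,j]$. For every outcome, the order of the edges, with ties broken as before, is unchanged for large $j$. Bounded convergence then applies. Small edge-dependent shifts make the supports disjoint and implement the tie-breaking.

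Root $T$ at a vertex $o$. Let $V_k$ be the first $k$ vertices reached by Prim's algorithm from $o$, and put $V_0=\emptyset$. An edge *leaves* $V_k$ if it has exactly one end there.

*Stage* $k$, for $1\le k\le n-1$, consists of the following tests. Among the support values not yet excluded for edges leaving $V_k$, take the smallest. Say it is the value $\alpha$ of the edge $e$, and test whether $w_e=\alpha$. On failure, exclude this value and repeat. On success, $e$ is the lightest edge leaving $V_k$. It joins the explored tree, and the stage ends.

Given the history of the tests, the weights remain independent. At a test with success probability $p$, and for a bounded function $Z$ of the weights, put
$$\delta Z=\mathbb E[Z\mid\text{history, success}]-\mathbb E[Z\mid\text{history, failure}].$$
Tests with $p=1$ reveal nothing and are omitted from all sums. Let $\mathcal G_k$ be the history at the start of stage $k$, and let $\mathcal G_n$ be the final history. Orthogonality of martingale increments gives
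$$\|Z\|_k^2:=\mathbb E\sum_{\text{tests in stage }k}p(1-p)(\delta Z)^2=\mathbb E\big[\mathbb E[Z\mid\mathcal G_{k+1}]^2\big]-\mathbb E\big[\mathbb E[Z\mid\mathcal G_k]^2\big]. \tag{5}$$
The final history determines $T$, so $\operatorname{Var}\phi(T)=\sum_k\|\phi(T)\|_k^2$.

**Partitions of the terminals.** Let $\Pi_j$ be the partition of $U$ by connectivity in $T-V_j$, with the terminals in $V_j$ as singletons. Then $\Pi_0=\{U\}$, and $\Pi_j$ becomes finer as $j$ grows.

For $h\in T$, let $U(h)$ be the set of terminals below $h$, and put $\gamma_h=\phi(T)-\phi(T-h)\in[0,1]$. For $h\notin T$, put $U(h)=\emptyset$ and $\gamma_h=0$. The nonempty sets $U(h)$, for $h$ leaving $V_j$, are distinct blocks of $\Pi_j$.

**Binary windows.** For $1\le b\le n-1$, let $2^i$ be the largest power of two dividing $b$, and call $i$ the *level* of $b$. There are at most $J$ levels. Put
$$a(b)=b-2^i,\qquad c(b)=\min(b+2^i,n)-1,\qquad \mathcal B(k)=\{b: b\le k\le c(b)\}.$$
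The elements of $\mathcal B(k)$ arise by choosing a binary digit 1 of $k$ and setting all lower digits to zero. This has two consequences:

- $|\mathcal B(k)|\le J$.
- The intervals $(a(b),b]$, for $b\in\mathcal B(k)$, partition $(0,k]$.

In addition, the intervals $[a(b),c(b)]$ belonging to any one level are disjoint.

For an edge $h$ and $b\le k\le c(b)$, define two indicators. Both are zero unless $h$ leaves $V_b$ and $U(h)\ne\emptyset$. In that case,

- $P_{b,h}(k)=1$ if the block of $\Pi_{a(b)}$ containing $U(h)$ is not a block of $\Pi_k$;
- $Q_{b,h}(k)=1$ if $U(h)$ is not a block of $\Pi_k$.

Both are nondecreasing in $k$, and $Q\le P$. For such an edge $h$,
$$P_{b,h}(k)-Q_{b,h}(k)=1\iff U(h)\text{ is a block of }\Pi_k\text{ but not of }\Pi_{a(b)}. \tag{6}$$

**Lemma 6.1** *For every outcome, $\sum_b\sum_hP_{b,h}(c(b))\le2Jm$.*

**Proof** Fix $b$. The sets $U(h)$ that are counted are disjoint, and each contains a block of $\Pi_{c(b)}$. A block of $\Pi_{a(b)}$ that splits into $r\ge2$ blocks of $\Pi_{c(b)}$ therefore contributes at most $r\le2(r-1)$. A block that does not split contributes nothing. Thus
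$$\sum_hP_{b,h}(c(b))\le2\big(|\Pi_{c(b)}|-|\Pi_{a(b)}|\big).$$
The intervals of one level are disjoint, so these bounds sum to at most $2(m-1)$ on each level. ∎

**The effect of one test.** Fix a history in stage $k$, at which the edge $e=\{x,v\}$ is tested, with $x\in V_k$. Draw $w$ from the conditional law given failure. Obtain $w'$ by lowering $w_e$ to the tested value $\alpha$. By conditional independence, $w'$ has the conditional law given success. Primes denote quantities computed from $w'$. The sets $V_1,\dots,V_k$ and the explored tree are the same for $w$ and $w'$.

Consider the path that runs from $o$ to $x$ in the explored tree and then along $e$. For $1\le j\le k$, let $h_j$ be its unique edge leaving $V_j$. This edge is determined by the history. For $b\in\mathcal B(k)$, abbreviate
$$P_b=P_{b,h_b}(k),\qquad Q_b=Q_{b,h_b}(k),\qquad \gamma_b=\gamma_{h_b}.$$

**Lemma 6.2** *We have $P_b'\ge P_b$ and $Q_b'\ge Q_b$ for all $b\in\mathcal B(k)$, and*
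$$\Big|\phi(T')-\phi(T)-\sum_{b\in\mathcal B(k)}\big[\gamma_b'(P_b'-Q_b')-\gamma_b(P_b-Q_b)\big]\Big|\le\sum_{b\in\mathcal B(k)}\big[2(P_b'-P_b)+(Q_b'-Q_b)\big]. \tag{7}$$

**Proof** If $T'=T$, there is nothing to prove. Otherwise $T'=T+e-f$. Both trees contain the explored tree, so $f$ lies on the path in $T$ from $v$ up to $V_k$. Let $X$ be the set of vertices below $f$ in $T$. It is also the set below $e$ in $T'$, and it is disjoint from $V_k$. Put $A=X\cap U$. We record two facts.

(i) Since $T'-V_k=(T-V_k)-f$, the partition $\Pi_k'$ refines $\Pi_k$. If $A\ne\emptyset$, then $A$ is a block of $\Pi_k'$.

(ii) Vertices outside $X$ keep their paths to the root. Hence $U'(h_j)=U(h_j)\cup A$ for $1\le j\le k$. If $h_j\ne e$, then in $T$ the set $X$ lies either entirely below $h_j$ or entirely outside the subtree below $h_j$.

Suppose that $U(h_b)\ne\emptyset$, so that $h_b\ne e$. The block of $\Pi_{a(b)}$ containing $U(h_b)$ is $U$ if $a(b)=0$, and is $U(h_{a(b)})$ otherwise. By (ii), this block and $U(h_b)$ can only grow on passing to $T'$. By (i), terminals separated in $\Pi_k$ remain separated in $\Pi_k'$. This proves $P_b'\ge P_b$ and $Q_b'\ge Q_b$.

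*Case $A=\emptyset$.* Property (b) gives $\phi(T')=\phi(T-f)=\phi(T)$. We have $\Pi_k'=\Pi_k$, and by (ii) none of the indicators changes. If $P_b=1$, then $h_b$ is an explored edge, and (b) gives
$$\phi(T'-h_b)=\phi(T-h_b-f)=\phi(T-h_b).$$
So $\gamma_b'=\gamma_b$, and the left side of (7) vanishes.

*Case $A\ne\emptyset$.* The set $U'(h_b)$ is the block of $\Pi_b'$ that contains $A$. By (i) and (6), we have $P_b'-Q_b'=1$ exactly when $A$ is a block of $\Pi_b'$ but not of $\Pi_{a(b)}'$. Call such an index $b$ *active*.

Let $j^*\le k$ be the least index for which $A$ is a block of $\Pi'_{j^*}$. Then $b$ is active exactly when $a(b)<j^*\le b$. If $A=U$, then $j^*=0$, no index is active, and $\phi(T')=\phi(T)$ by (b). Otherwise $j^*\ge1$, and exactly one index is active.

For an inactive index $b$, the summand on the left of (7) is $-\gamma_b(P_b-Q_b)$. If it is nonzero, then $P_b=1$ and $Q_b=0$. Monotonicity gives $P_b'=1$, and inactivity then gives $Q_b'=1$. So its absolute value is at most $Q_b'-Q_b$.

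It remains to compare $\phi(T')-\phi(T)$ with the summand of the active index $b$. Here $P_b'=1$ and $Q_b'=Q_b=0$.

- If $P_b=0$, then (4) gives $|\phi(T')-\phi(T)-\gamma_b'|\le2=2(P_b'-P_b)$.
- If $P_b=1$, then $\emptyset\ne U(h_b)\subseteq U'(h_b)=A$. By (ii), $X$ lies below $h_b$ in both trees, and no terminal outside $X$ does. Applying (b) twice yields
$$\phi(T-h_b)=\phi(T-h_b-f)=\phi(T'-h_b-e)=\phi(T'-h_b).$$
Hence $\phi(T')-\phi(T)=\gamma_b'-\gamma_b$, which is exactly the summand.

Adding these estimates proves (7). ∎

**Proof of (1)** Let $Z_{b,h}(k)$ range over the four families
$$\gamma_hP_{b,h}(k),\qquad\gamma_hQ_{b,h}(k),\qquad P_{b,h}(k),\qquad Q_{b,h}(k).$$
Taking expectations in (7) bounds $|\delta\phi(T)|$ by the sum, over $b\in\mathcal B(k)$, of the four quantities $|\delta Z_{b,h_b}(k)|$ with coefficients $1,1,2,1$. The squares of these coefficients sum to 7. Apply Cauchy–Schwarz, and then enlarge the sum from $h_b$ to all edges $h$:
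$$(\delta\phi(T))^2\le7J\sum_Z\sum_{b\in\mathcal B(k)}\sum_h(\delta Z_{b,h}(k))^2 .$$
Multiplying by $p(1-p)$, summing over the tests and taking expectations gives
$$\operatorname{Var}\phi(T)\le7J\sum_Z\sum_b\sum_h\sum_{k=b}^{c(b)}\|Z_{b,h}(k)\|_k^2. \tag{8}$$

Fix a family, an index $b$ and an edge $h$. The variables $Z(k)=Z_{b,h}(k)$ lie in $[0,1]$ and are nondecreasing in $k$. Thus, for $b\le k<c(b)$,
$$0\le\mathbb E[Z(k)\mid\mathcal G_{k+1}]\le\mathbb E[Z(k+1)\mid\mathcal G_{k+1}].$$
By (5), the innermost sum in (8) telescopes to at most
$$\mathbb E\,Z(c(b))^2\le\mathbb E\,P_{b,h}(c(b)).$$
Lemma 6.1 now gives $\operatorname{Var}\phi(T)\le7J\cdot4\cdot2Jm=56J^2m$. ∎

### 6.3 Gaussian tails

**Proof of (2) and (3)** Reveal the weights in a uniformly random order. Suppose that $r$ weights remain unrevealed. Given the past, the weights still have a product law, in which the revealed ones are constant. So (1) holds conditionally.

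For each remaining edge $e$, put
$$\xi_e=\mathbb E[\phi(T)\mid\text{past},w_e]-\mathbb E[\phi(T)\mid\text{past}].$$
These are the projections of the centered statistic onto mutually orthogonal subspaces. Hence $\sum_e\mathbb E[\xi_e^2\mid\text{past}]\le56J^2m$. By (4), $|\xi_e|\le1$.

The next martingale increment is $\xi_e$ for a uniformly chosen remaining edge. It has conditional mean zero and conditional variance at most $56J^2m/r$. For $|\lambda|\le1$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ bounds its conditional moment generating function by $\exp(56J^2m\lambda^2/r)$. Multiplying over $r=N,\dots,1$ proves (2) for $|\lambda|\le1$.

Now delete the edges of $T$ one at a time. The value of $\phi$ drops only when terminals become separated, which happens $m-1$ times. So $0\le\phi(T)-\phi(\emptyset)\le m-1$. For $|\lambda|>1$, the left side of (2) is therefore at most $|\lambda|m\le\Lambda m\lambda^2$.

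Finally, the variational formula for relative entropy gives
$$\lambda\,(\mathbb E_\nu\phi(T)-\mathbb E_\mu\phi(T))\le\mathrm{KL}(\nu\,\|\,\mu)+\Lambda m\lambda^2$$
for all real $\lambda$. Optimizing over $\lambda$ proves (3). ∎

**Proof of Corollary 3.5** Join a new root $o$ to every vertex by an edge of weight 1. Give open edges weight 0 and closed edges weight 2. The MST contains no closed edge, and exactly one root edge for each open cluster.

Take the given vertices and $o$ as terminals. Let $\phi(F)$ count the edges of $F$ at $o$ that lead to a component of $F-o$ containing a given vertex. This is a terminal statistic, and $\phi(T)=Z$. Apply (2) and Markov's inequality. ∎

### 6.4 Seed placement

**Lemma 6.3 (Description length)** *Fix labelings $z_j$ and lengths $\ell_j$ with $\sum_je^{-\ell_j}\le1$. Then draw $m$ queries independently from $\rho$. For every index $\hat\jmath$, which may depend on the queries and on further randomness, and for every $\theta>0$,*
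$$\frac{\theta m}{1+\theta}\,\mathbb E\,d(z_{\hat\jmath},y)\le\mathbb E\big[\theta\,\mathrm{mis}(z_{\hat\jmath})+\ell_{\hat\jmath}\big].$$

**Proof** For fixed $j$, the variable $\mathrm{mis}(z_j)$ is binomial. Since $1-e^{-\theta}\ge\theta/(1+\theta)$, we have
$$\mathbb E\exp\Big(\frac{\theta m}{1+\theta}\,d(z_j,y)-\theta\,\mathrm{mis}(z_j)-\ell_j\Big)\le e^{-\ell_j}.$$
Sum over $j$, keep only the term $j=\hat\jmath$, and apply Jensen's inequality. ∎

**Proof of Theorem 3.6** Fix the queries. For forests $F$ of $G/S$, define
$$\phi(F)=\min_z\Big[\mathrm{cut}_F(z)+\frac\theta\kappa\,\mathrm{mis}(z)\Big].$$
Take as terminals the root and the queried vertices, at most $2m$ in total. Property (a) is immediate. For (b), take an optimal labeling for $F-h$. The component without terminals contains no seed and no query. Give all of it the label at the other end of $h$. This does not raise the cost and leaves $h$ uncut. So $\phi$ is a terminal statistic.

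The labeling $Y(w)$ cuts no edge of $T(w)$. Hence
$$\kappa\,\phi(T(w))\le\theta\,\mathrm{mis}(Y(w))\le m,$$
which proves the bound on $\mathrm{cut}_T(\hat z)$. Apply (3), and then average over the queries:
$$\kappa\,\mathbb E\,\phi(T)\le\theta m\,\varepsilon(\nu)+2\sqrt{2\Gamma mD(\nu)}.$$

Next condition on $T$. By Lemma 3.2, we may apply Lemma 6.3 with the lengths $\kappa\,\mathrm{cut}_T(z)+\ln2$. The output satisfies $\theta\,\mathrm{mis}(\hat z)+\kappa\,\mathrm{cut}_T(\hat z)=\kappa\,\phi(T)$. Therefore
$$\mathbb E\,d(\hat z,y)\le(1+\theta)\,\varepsilon(\nu)+\frac{2}{\theta m}\Big(2\sqrt{2\Gamma mD(\nu)}+\ln2\Big).$$
Since $\Gamma\ge56$, this implies the stated bound. ∎

**Proof of Theorem 3.7** Assume $D(\nu)<\infty$, and condition on the $m$ queries. Put
$$M=\mathbb E_{w\sim\nu}\,\mathrm{mis}(Y(w)),\qquad q_0=12M+1296\,\Gamma t\,(1+D(\nu)).$$
Averaging over the queries gives $\mathbb E\,q_0=12\Delta$.

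In every run, Theorem 3.6 gives $\kappa\,\mathrm{cut}_{T_s}(z_s)\le\lceil q/t\rceil$. Hence
$$\ell_q\le q+2t. \tag{9}$$

*Each round makes progress.* Suppose that some power of two lies in $[q_0,m]$. Let $q$ be the least one, so that $q<2q_0$. Let $\mathcal P$ be the set of probability vectors on the $m$ query indices whose entries are at most $1/q$.

If $\pi\in\mathcal P$ serves as the volume distribution, the expected error of $Y(w)$ under $\nu$ is at most $M/q$. Given all earlier rounds, Theorem 3.6 therefore bounds the expected $\pi$-error of $z_s$ by
$$\frac{2M}{q}+6\sqrt{\frac{\Gamma t\,(1+D(\nu))}{q}}\le\frac13. \tag{10}$$

*The vote fits the answers.* With the error counts $c_i$ after $s$ rounds, define
$$\Phi_s=\max_{\sigma\in\mathcal P}\sum_i\sigma_i\ln\frac{2^{c_i}}{m\sigma_i},$$
so that $\Phi_0=0$.

Now let $c_i$ be the counts before round $s$, and let $\pi$ be the vector used in that round. The number $\ln(\eta2^{c_i}/\pi_i)$ is nonnegative, and it is positive only if $\pi_i=1/q$. Hence $\sum_i(\sigma_i-\pi_i)\ln(\eta2^{c_i}/\pi_i)\le0$ for all $\sigma\in\mathcal P$. It follows that $\pi$ attains $\Phi_{s-1}$, and that
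$$\sum_i\sigma_i\ln\frac{2^{c_i}}{m\sigma_i}\le\Phi_{s-1}-\mathrm{KL}(\sigma\,\|\,\pi)\qquad(\sigma\in\mathcal P).$$
Let $\chi_i$ indicate that $z_s$ is wrong at $v_i$. The variational formula for relative entropy gives
$$\Phi_s-\Phi_{s-1}\le\max_\sigma\Big[\ln2\sum_i\sigma_i\chi_i-\mathrm{KL}(\sigma\,\|\,\pi)\Big]\le\ln\Big(1+\sum_i\pi_i\chi_i\Big).$$
Together with (10), this yields $\mathbb E\,e^{\Phi_t}\le(4/3)^t$.

If the vote is wrong at $v_i$, then the final count satisfies $c_i\ge t/2$. If this happens for at least $q$ indices, the uniform distribution on $q$ of them shows that $e^{\Phi_t}\ge2^{t/2}/m$. By Markov's inequality, this event has probability at most
$$m\Big(\frac{4}{3\sqrt2}\Big)^t\le\frac1m.$$
Thus $\mathbb E\,\mathrm{mis}(\hat z_q)\le q+1$. By (9), the conditional expectation of $\mathrm{mis}(\hat z_q)+\ell_q$ is at most $2q+2t+1\le5q_0$.

If no power of two lies in $[q_0,m]$, then $m<2q_0$. In this case the run with $q=1$ has $\mathrm{mis}(\hat z_1)+\ell_1\le m+1+2t\le5q_0$.

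In both cases, averaging over the queries shows that the selected vote $\hat z$ and its length $\hat\ell$ satisfy
$$\mathbb E[\mathrm{mis}(\hat z)+\hat\ell\,]\le60\Delta. \tag{11}$$

*The vote generalizes.* All trees can be drawn before the queries. Condition on them, and index the possible votes by $q$ and a $t$-tuple of labelings. There are at most $m$ values of $q$. By Lemma 3.2, the lengths defined in the algorithm therefore satisfy $\sum e^{-\ell}\le1$. Lemma 6.3 with $\theta=1$ and (11) give $\mathbb E\,d(\hat z,y)\le120\Delta/m$.

Since $\kappa>2$, Lemma 3.2 bounds the number of added seeds by $\hat\ell$. Its expectation is at most $60\Delta$ by (11). ∎

### 6.5 Interfaces and limits

**Proof of Theorem 4.2** Choose $\tilde y$ attaining $R(\varepsilon)$, generated from $y$ alone. Given $\tilde y$, draw $w'$ from the conditional law of $w^*$ given $\tilde y$, independently of $w^*$. Then $w'\sim\mu$, and $(Y(w'),\tilde y)$ has the same law as $(y,\tilde y)$.

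Let $\nu_y$ be the conditional law of $w'$ given $y$. The triangle inequality and the data processing inequality give
$$\mathbb E\,\varepsilon(\nu_y)=\mathbb E\,d(Y(w'),y)\le2\varepsilon,\qquad \mathbb E\,D(\nu_y)=I(y;w')\le I(y;\tilde y)\le r.$$
Apply Theorem 3.7 to each $y$ with $\nu=\nu_y$, and average. The assumptions give $m=n^{O(1)}$, so $t=O(\log n)$. Hence $\mathbb E\,\Delta=O((1+r)\log^6n)=O(m\varepsilon)$, which proves both bounds. ∎

**Proof of Proposition 4.3** Take $k$ vertices of volume $1/k$, each adjacent to both seeds and to nothing else. The edge to seed 0 is uniform on $[1,2]$. The edge to seed 1 is uniform on $[a,2a]$, where $a\in[1,2)$ is chosen so that it is the lighter edge with probability $p$.

The labels are independent Bernoulli variables with mean $p$, so their entropy is at most $kp\ln(e/p)$. Given any history of queries, each unqueried label still has this law, and any prediction of it is wrong with probability at least $p$. At least half of the volume is unqueried. ∎

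**Proof of Proposition 4.4** Join a hub of volume zero to both seeds by edges uniform on $[1,2]$. Attach $k$ leaves of volume $1/k$ to the hub by edges uniform on $[3,6]$. All leaves copy the label of the hub, which is a fair bit. So $R(0)=\ln2$.

Only leaves are queried. In every sampled cut, the hub still follows the lighter of its two edges to the initial seeds, and all unqueried leaves follow the hub. Their predicted label is therefore independent of $y$. Their total volume is at least $1-m/k$. ∎

**Proof of Proposition 4.5** We reduce from Set Splitting, which is NP-complete [20]. It asks whether the elements of a family of nonempty sets can be colored with two colors so that every set contains both colors.

Join each element to both seeds by edges uniform on $[1,2]$. For each set $C$, add two vertices $C^0$ and $C^1$, each joined to all elements of $C$ by edges uniform on $[3,6]$. The elements receive independent uniform labels. Each vertex $C^l$ independently copies the label of a uniformly random element of $C$. The event that every $C^l$ has label $l$ therefore has positive probability exactly when a splitting coloring exists. ∎

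## References

[1] C.-N. Straehle, U. Koethe, G. Knott, K. Briggman, W. Denk, and F. A. Hamprecht, "Seeded watershed cut uncertainty estimators for guided interactive segmentation," in *CVPR*, 2012.

[2] J. Cousty, G. Bertrand, L. Najman, and M. Couprie, "Watershed cuts: minimum spanning forests and the drop of water principle," *IEEE PAMI*, 2009.

[3] R. Lotufo and W. Silva, "Minimal set of markers for the watershed transform," in *International Symposium on Mathematical Morphology*, 2002.

[4] W. Feng, Y. Fu, and H. Guo, "Approximating two-terminal network reliability," arXiv:2608.02523, 2026.

[5] E. Fita Sanmartín, S. Damrich, and F. A. Hamprecht, "Probabilistic watershed: sampling all spanning forests for seeded segmentation and semi-supervised learning," in *NeurIPS*, 2019.

[6] A. Blum and S. Chawla, "Learning from labeled and unlabeled data using graph mincuts," in *ICML*, 2001.

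[7] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella, "Random spanning trees and the prediction of weighted graphs," *JMLR*, 2013.

[8] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella, "Active learning on trees and graphs," in *COLT*, 2010.

[9] G. Dasarathy, R. Nowak, and X. Zhu, "S²: an efficient graph based active learning algorithm with application to nonparametric classification," in *COLT*, 2015.

[10] D. McAllester, "Some PAC-Bayesian theorems," *Machine Learning*, 1999.

[11] R. Lyons, Y. Peres, and O. Schramm, "Minimal spanning forests," *Annals of Probability*, 2006.

[12] A. Gupta, "Pairwise edge correlations in random minimum spanning trees: a universal bound and complete-graph negative correlation," arXiv:2608.06816, 2026.

[13] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, 1995.

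[14] N. Gladkov and A. Zimin, "Bond percolation does not simulate site percolation," arXiv:2404.08873, 2024.

[15] Y. Chen and R. Eldan, "Localization schemes: a framework for proving mixing bounds for Markov chains," in *FOCS*, 2022.

[16] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Occam's razor," *Information Processing Letters*, 1987.

[17] R. Servedio, "Smooth boosting and learning with malicious noise," *JMLR*, 2003.

[18] B. Barak, M. Hardt, and S. Kale, "The uniform hardcore lemma via approximate Bregman projections," in *SODA*, 2009.

[19] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[20] M. Garey and D. Johnson, *Computers and Intractability*, Freeman, 1979.
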